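\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\rk}{\mathsf{k}}
\newcommand{\rl}{\mathsf{l}}
\newcommand{\ri}{\mathsf{i}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
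\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Stabilizing discrete-time switched linear systems\\ with switching signals of high entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which switching signals stabilize a discrete-time switched linear system whose subsystems are invertible and are known only through quadratic Lyapunov-like functions, with rates $\lambda_k$ and comparison constants $\mu_{k\ell}$. The asymptotic condition of Kundu and Chatterjee charges $\ln\mu_{k\ell}$ for every switch. Firstly, we show that this charge can be discounted according to the entropy of the signal, with the same constants and independently of the dimension. If the signal has the statistics of a Markov chain that can dwell on each subsystem, the charge is $O(\ln^2\mu)$ as a uniform comparison constant $\mu$ tends to $1$. Secondly, for signals with the statistics of any irreducible Markov chain, we give an exact variational formula for the worst growth rate over all families, of all dimensions, that obey the constants. Thirdly, when the admissible switches form a two-way tree, we compute this worst rate explicitly for all positive transition frequencies and every feasible lower bound on the entropy.
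\end{abstract}

\section{Introduction}\label{s:intro}

A \emph{switched system} follows one of finitely many subsystems at each instant, and a \emph{switching signal} determines which one. In the theory of stability under \emph{constrained switching} \cite[Chapter 3]{Liberzon} the subsystems are usually summarized by two sets of numbers. The rate $\lambda_k$ bounds the change of a Lyapunov-like function $V_k$ along subsystem $k$, and the constant $\mu_{k\ell}$ bounds the ratio $V_\ell/V_k$. One then looks for signals that are stabilizing on the strength of these numbers alone.

Average dwell time \cite{HM} and its mode-dependent version \cite{Zhao} restrict the signal on every interval of time. Kundu and Chatterjee \cite[Theorem 1]{KC14} replaced such restrictions by a condition on the long-run frequencies of the transitions, allowing unstable subsystems. This approach was developed in \cite{KC15,KBC}, and point-wise and asymptotic conditions were unified in \cite{KC17,NK}. The common principle is that a switch costs $\ln\mu_{k\ell}$, which the stable subsystems must repay. Results of this type for random signals \cite{CL,Wu} also apply the full comparison constant at every switch. Della Rossa and Tanwani \cite{DT} have shown, in continuous time, that the underlying Lyapunov inequalities are necessary for a growth bound that holds for all signals and depends on the number of switches.

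There are also tests for random switching that use the system matrices themselves \cite{CFM,PJ,SFR,DJ}. For one known family they can be sharper than any test based on $\lambda_k$ and $\mu_{k\ell}$, including ours. They do not determine what these constants imply.

In this article we show that, for linear subsystems and quadratic $V_k$, the constants imply more than has been drawn from them. The directions in which a switch from $k$ to $\ell$ is most expensive are those in which the return switch is cheapest. To incur the full cost, the state has to anticipate the switches, and a finite-dimensional state cannot keep doing so when the signal has high entropy. Our contributions are as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item We enlarge the class of stabilizing signals by means of one further asymptotic quantity, the entropy (Theorem \ref{t:main}).
\begin{itemize}[label=$\triangleright$,leftmargin=*]
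\item The result concerns individual deterministic signals on an arbitrary graph, and the dimension does not enter.
\item It contains \cite[Theorem 1]{KC14} whenever the asymptotically stable subsystems are active for a positive fraction of time (Remark \ref{r:KC}).
\item It certifies signals that no condition on transition frequencies alone can certify, whatever Lyapunov functions are used (\S\ref{s:ex}).
\end{itemize}
\item For signals with Markov statistics and positive frequencies on any strongly connected graph, we give an exact variational formula for the worst growth rate that the constants permit (Theorem \ref{t:sharp}(a)).
\item On two-way trees, which include all pairs of subsystems that can switch both ways, we show that our explicit bound is the worst growth rate for all positive frequencies and all feasible lower bounds on the entropy (Theorem \ref{t:sharp}(b)).
\end{itemize}
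In the last two items the worst case is taken over families of all dimensions.

Several of our tools are borrowed. Trading entropy against a moment of a matrix product is the easy half of the subadditive variational principle \cite{CFH}. Complex interpolation of long products is the method of \cite{SBT}; it was combined with a second-moment transfer operator in \cite{GLSS} and applied to Lyapunov exponents in \cite{LS}. Our variational formula is akin to the one-step bounds of \cite{PJ,SFR} and rests on Lieb's concavity theorem \cite{Lieb}. The lower bounds use Newman's calculation for rotation-invariant products \cite{Newman}, the distributions of Nussbaum and Szko{\l}a \cite{NS}, and the method of types \cite{CT}.

We fix the setting in \S\ref{s:prelim} and state the results in \S\ref{s:mainres}. Examples follow in \S\ref{s:ex} and open questions in \S\ref{s:concln}. All proofs are collected in \S\ref{s:proofs}.

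\textbf{Notation.} $\norm{\cdot}$ is the Euclidean or operator norm, and $\norm{\cdot}_F$ is the Frobenius norm. A \emph{contraction} is a matrix of norm at most $1$. The semidefinite order is $\preceq$. For a finite set $S$, the standard basis of $\R^S$ is $([s])_{s\in S}$. Shannon entropy, in nats, is $H$, and $x^+=\max\{x,0\}$. Terms with a zero coefficient are omitted from sums.

\section{Preliminaries}\label{s:prelim}

Let $G(\P,E)$ be a directed graph on $\P=\{1,\dots,N\}$. Its edges are the admissible transitions, and a self-loop permits dwelling. We study
\begin{equation}\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\N_0,
\end{equation}
where the \emph{family} $(A_k)_{k\in\P}$ consists of invertible real $d\times d$ matrices, as in \cite{KC14}, and the \emph{switching signal} $\sigma$ is an infinite walk on $G$. Its growth rate is
\[
\chi(\sigma)=\limsup_{t\to\infty}\frac1t\ln\norm{A_{\sigma(t-1)}\cdots A_{\sigma(0)}}^2 .
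\]
If $\chi(\sigma)<0$, then $\norm{x(t)}\le Ce^{-ct}\norm{x(0)}$ for some $C,c>0$, so \eqref{e:swsys} is globally asymptotically stable (GAS). If $\chi(\sigma)>0$, it is not Lyapunov stable.

We call $G$ a \emph{two-way tree} if it is obtained from an undirected tree by taking each edge in both directions and adding any set of self-loops.

\subsection{Properties of the family}

Fix constants $\lambda_k>0$ for $k\in\P$ and $\mu_{k\ell}>0$ for $(k,\ell)\in E$, with $\mu_{kk}=1$.

\begin{definition}
Symmetric positive definite matrices $P=(P_k)_{k\in\P}$ are \emph{Lyapunov matrices} of a family if $A_k^\top P_kA_k\preceq\lambda_kP_k$ for all $k$. They are \emph{admissible} if $P_\ell\preceq\mu_{k\ell}P_k$ for all $(k,\ell)\in E$. A family, of any dimension, is \emph{compatible} if it has admissible Lyapunov matrices.
\end{definition}

With $V_k(\xi)=\ip{P_k\xi}{\xi}$ these are the inequalities of \cite[Facts 1 and 2]{KC14}. We assume that an admissible $P$ exists. The product of the $\mu_{k\ell}$ along any closed walk is then at least $1$.

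For a walk $w=(w_0,\dots,w_n)$ of length $n$ put
\begin{equation}\label{e:B}
\begin{gathered}
W_k=\lambda_k^{-1/2}P_k^{1/2}A_kP_k^{-1/2},\qquad J_{k\ell}=P_\ell^{1/2}P_k^{-1/2},\\
B_w=J_{w_{n-1}w_n}W_{w_{n-1}}\cdots J_{w_0w_1}W_{w_0}.
\end{gathered}
\end{equation}

\begin{fact}\label{f:normal}
Formula \eqref{e:B} identifies the families having Lyapunov matrices $P$ with the tuples $(W_k)$ of invertible contractions. The tuple $P$ is admissible if and only if $\norm{J_{k\ell}}^2\le\mu_{k\ell}$ on $E$. Moreover,
\[
A_{w_{n-1}}\cdots A_{w_0}=(\lambda_{w_0}\cdots\lambda_{w_{n-1}})^{1/2}\,P_{w_n}^{-1/2}B_wP_{w_0}^{1/2}.
\]
\end{fact}

\subsection{Properties of the switching signal}

A \emph{stationary law} is a shift-invariant probability measure on the infinite walks $(w_t)_{t\ge0}$ on $G$. It is a \emph{limit law} of $\sigma$ if, along some sequence $t_i\to\infty$, the frequency of each finite word in $\sigma(0),\dots,\sigma(t_i)$ tends to its probability. By compactness, every sequence of times tending to infinity has a subsequence that defines a limit law.

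A \emph{frequency vector} is a probability vector $f$ on $E$, extended by zero to $\P\times\P$, with $\sum_\ell f_{k\ell}=\sum_\ell f_{\ell k}=:f_k$ for all $k$. Let $\nu_f$ be the stationary Markov law whose pair probabilities are $f$, and let $h(f)=-\sum f_{k\ell}\ln(f_{k\ell}/f_k)$. A stationary law $\nu$ has frequencies $f_{k\ell}=\nu(w_0=k,w_1=\ell)$, entropy rate $h(\nu)=\lim_n H(w_0,\dots,w_n)/n$, and \emph{redundancy}
\[
D=h(f)-h(\nu).
\]
The redundancy measures how much the more distant past helps to predict the next subsystem once the present one is known.

\begin{fact}\label{f:laws}
We have $D\ge0$, with equality if and only if $\nu=\nu_f$. The map $\nu\mapsto h(\nu)$ is affine. If $G$ is strongly connected, every stationary law is the only limit law of some signal.
\end{fact}

Let $\Sig(f,D)$ be the set of signals all of whose limit laws have frequencies $f$ and redundancy at most $D$. Almost every path of an irreducible Markov chain lies in the corresponding set $\Sig(f,0)$. If $E=\P\times\P$ and $f$ is uniform, $\Sig(f,0)$ is the set of normal sequences, of which Champernowne's is an explicit example.

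\section{Main Results}\label{s:mainres}

For a frequency vector $f$ write
\[
\Delta(f)=\sum_kf_k\ln\lambda_k,\qquad \Lambda_0(f)=\Delta(f)+\sum_{k,\ell}f_{k\ell}\ln\mu_{k\ell}.
\]
The known asymptotic condition, in the discrete-time form of \cite[Theorem 5]{KC17}, asks that $\Lambda_0(f)<0$ for every limit law of $\sigma$.

To improve on it, split $f$ into the two-way part $s_{k\ell}=\min\{f_{k\ell},f_{\ell k}\}$ and the remainder $r_{k\ell}=f_{k\ell}-s_{k\ell}$. Note that $s_{kk}=f_{kk}$, and put $s_k=\sum_\ell s_{k\ell}$. A \emph{discount} is a symmetric matrix $m\in[-1,1]^{N\times N}$ with zero diagonal. Let
\[
\bar m_k=\frac1{s_k}\sum_\ell s_{k\ell}m_{k\ell},\qquad
\phi(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x),
\]
with $\bar m_k=0$ if $s_k=0$, and define
\begin{gather}
\Gamma(m)=\sum_{k\ne\ell}s_{k\ell}m_{k\ell}\ln\mu_{k\ell},\qquad
\I(m)=\sum_{k\ne\ell}s_{k\ell}\phi(m_{k\ell})-\sum_ks_k\phi(\bar m_k),\nonumber\\
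\Lambda(f,D)=\Delta(f)+\sum_{k\ne\ell}r_{k\ell}\ln\mu_{k\ell}
+\max_m\Bigl\{\Gamma(m)-\bigl(\I(m)-D\bigr)^+\Bigr\}.\label{e:Lambda}
\end{gather}
One may read $\I(m)$ as the information about the next transition that the state needs in order to collect the fraction $m_{k\ell}$ of the cost of each switch. The signal supplies $D$ nats per step, and any shortfall is deducted from the growth rate.

When the matrices $P_k$ are available we also use
\begin{equation}\label{e:Omega}
\Omega(P,f)=\inf_{0<\theta<1}\ \max_{X,Y}\ \sum_{k,\ell}f_{k\ell}\ln\tr\bigl(Y_\ell^{1-\theta}J_{k\ell}X_k^{\theta}J_{k\ell}^\top\bigr),
\end{equation}
where $X_k$ and $Y_k$, $k\in\P$, range over the real symmetric positive semidefinite matrices of trace $1$.

\begin{theorem}\label{t:main}
Consider a family with admissible Lyapunov matrices $P$. Every switching signal $\sigma$ has a limit law whose frequencies $f$ and redundancy $D$ satisfy all of the following.
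\begin{enumerate}[label=\textup{(\alph*)}]
\item $\chi(\sigma)\le\Lambda(f,D)$.
\item If $P_\ell\preceq\mu P_k$ for all $k,\ell\in\P$, and $f_{kk}>0$ whenever $f_k>0$, then
\[
\chi(\sigma)\le\Delta(f)+\inf_{\beta\ge1}\frac{D+\tau\bigl(\cosh(2\beta\ln\mu)-1\bigr)}{\beta},
\qquad \tau=\sum_{k:f_k>0}f_k\,\frac{f_k-f_{kk}}{f_{kk}}.
\]
\item $\chi(\sigma)\le\Delta(f)+\Omega(P,f)+D$.
\end{enumerate}
In particular, \eqref{e:swsys} is GAS, with exponential convergence, if for each limit law of $\sigma$ one of the applicable right-hand sides is negative.
\end{theorem}

The next statement compares the new bound with the old one. Let $\mathbf 1$ be the discount with all off-diagonal entries equal to $1$.

\begin{prop}\label{p:compare}
\textup{(a)} The function $\I$ is convex and non-negative, and $\Lambda(f,D)\le\Lambda_0(f)$. Suppose that $\mu_{k\ell}\mu_{\ell k}>1$ whenever $k\neq\ell$ and $s_{k\ell}>0$. Then $\Lambda(f,D)<\Lambda_0(f)$ if and only if $D<\I(\mathbf 1)$. The threshold $\I(\mathbf 1)$ is positive if and only if $0<f_{kk}<s_k$ for some $k$.

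\textup{(b)} On a two-way tree, each periodic signal with frequencies $f$ has $\chi(\sigma)=\Lambda_0(f)$ for some compatible family.
\end{prop}

\begin{remark}\label{r:KC}
Let $g(f)=\sum_{k:\lambda_k<1}f_k\abs{\ln\lambda_k}$. If $\sigma$ satisfies the ratio condition of \cite[Theorem 1]{KC14}, there is $c<1$ such that $\Lambda_0(f)+g(f)\le c\,g(f)$ for all its limit laws. Hence $\Lambda(f,D)\le\Lambda_0(f)<0$ provided that $g(f)>0$, and no lower bound on the switching frequency is needed. The proviso is automatic if no $\lambda_k$ equals $1$, since $g(f)=0$ would then force $\Lambda_0(f)>0$. Some proviso is needed in \cite{KC14} as well: the scalar family $(\frac12,1,1)$, with $P_k=1$ and the signal $1,2,3,2,3,\dots$, meets the hypotheses there and does not converge.
\end{remark}

\begin{remark}
With $D=0$ and $\beta=1$, part (b) of Theorem \ref{t:main} bounds the cost of switching by $\frac\tau2(\mu-\mu^{-1})^2$. For fixed $f$ this is of order $\ln^2\mu$ as $\mu\to1$, while the classical charge is of order $\ln\mu$. Unlike part (a), it gives a gain also when all switches are one-way.
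\end{remark}

\begin{remark}
The maximum in \eqref{e:Lambda} is a concave program with one variable per two-way edge. The proof also shows that $D$ may be replaced in Theorem \ref{t:main}, for any $n$, by
\begin{equation}\label{e:Dn}
D_n=h(f)-\frac{H(w_0,\dots,w_n)-\ln(Nd)}{n}.
\end{equation}
When $d$ is known, statistics of finite order therefore suffice.
\end{remark}

Since the constants give more than $\Lambda_0$, it is natural to ask how much they give.

\begin{problem}
Determine the supremum $\chi^*(f,D)$ of $\chi(\sigma)$ over all $\sigma\in\Sig(f,D)$ and all compatible families.
\end{problem}

\begin{theorem}\label{t:sharp}
Let $G$ be strongly connected, and let $f$ be a frequency vector that is positive on $E$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every admissible $P$ and every $\epsilon>0$ there is a family with Lyapunov matrices $P_k\otimes I$, for an identity matrix $I$ of some finite size, such that
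\[
\chi(\sigma)\ge\Delta(f)+\Omega(P,f)-\epsilon\qquad\text{for every }\sigma\in\Sig(f,0).
\]
Consequently $\chi^*(f,0)=\Delta(f)+\sup_P\Omega(P,f)$, where $P$ ranges over the admissible tuples of all dimensions.
\item If $G$ is a two-way tree, then $\chi^*(f,D)=\Lambda(f,D)$ for every $D\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{t:sharp}, and apart from the borderline case $\chi^*(f,0)=0$, an individual signal in $\Sig(f,0)$ stabilizes all compatible families if and only if $\chi^*(f,0)<0$. By appending the direct summand $\sqrt{\lambda_k}\,I$ to $A_k$, the families in the theorem can be made to follow the convention of \cite{KC14}: subsystem $k$ is asymptotically stable, marginally stable or unstable according as $\lambda_k<1$, $\lambda_k=1$ or $\lambda_k>1$.
\end{remark}

\section{Numerical Examples}\label{s:ex}

Let $\P=\{1,2\}$ with all four transitions admissible, and take
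\[
A_1=\begin{pmatrix}0&1\\0.5&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}0&0.8\\1.6&0\end{pmatrix},\qquad
P_1=\diag(1,2),\qquad P_2=\diag(2,1).
\]
Then $\lambda_1=0.5$, $\lambda_2=1.28$ and $\mu_{12}=\mu_{21}=2$. For $f_{k\ell}\equiv\frac14$ we get $\Lambda_0(f)=\frac12\ln1.28>0$. Changing the Lyapunov functions cannot repair this. Indeed, the signal with period $1,2,1,1,1,2,2,2$ has frequencies $f$, and the product over one period is $0.64\diag(0.16,2.56)$, which is unstable.

In \eqref{e:Lambda} there is one variable $m=m_{12}$, and
\begin{equation}\label{e:exmax}
\Gamma(m)-\I(m)=\tfrac m2\ln2-\tfrac12\phi(m)+\phi\bigl(\tfrac m2\bigr).
\end{equation}
The maximum is $0.1755\ldots$, attained at $m=(\sqrt{97}-5)/6$. Since $\Delta(f)=-0.2231\ldots$, we obtain $\Lambda(f,D)\le D-0.0475$. Thus every signal with these frequencies whose limit laws have entropy rate at least $0.646$ is stabilizing, for this family and for every other compatible one. This includes all normal sequences, whose entropy rate is $\ln2\approx0.693$.

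Next, forbid dwelling on the stable subsystem. Let
\[
E=\{(1,2),(2,1),(2,2)\},\qquad\lambda_1=0.5,\qquad\lambda_2=1.1,\qquad\mu_{12}=\mu_{21}=\sqrt2 .
\]
Now $\Lambda_0(f)=(1-f_{12})\ln1.1>0$ for all $f$, so no signal satisfies the condition of \cite{KC14}. By Proposition \ref{p:compare}(b), every periodic signal destabilizes some compatible family. Suppose instead that at each step in subsystem $2$ a fair coin, or a normal binary sequence, decides whether to stay. Then $f_{12}=f_{21}=f_{22}=\frac13$ and $D=0$, almost surely in the case of the coin. Here $\Gamma-\I$ is $\frac23$ times \eqref{e:exmax}, so
\[
\Lambda(f,0)=\tfrac13\ln0.605+\tfrac23\cdot0.1755\ldots<-0.05 .
\]
Such a signal stabilizes all compatible families at once.

\section{Conclusion}\label{s:concln}

For linear subsystems with quadratic Lyapunov-like functions, the worst cost of switching depends on the entropy of the signal. For positive frequencies we have determined this cost on two-way trees, and for zero redundancy on all strongly connected graphs.

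Three questions remain open. We do not know $\chi^*(f,D)$ for $D>0$ on general graphs. We have no finite procedure for the supremum over $P$ in Theorem \ref{t:sharp}(a) beyond trees. Finally, our nearly extremal families have large dimension, and better bounds may hold in a fixed small dimension.

\section{Proofs}\label{s:proofs}

\subsection{Proofs of Facts \ref{f:normal} and \ref{f:laws}, and Proposition \ref{p:compare}}

\begin{proof}[Proof of Fact \ref{f:normal}]
Multiplying the defining inequalities by $P_k^{-1/2}$ on both sides turns them into $W_k^\top W_k\preceq I$ and $J_{k\ell}^\top J_{k\ell}\preceq\mu_{k\ell}I$. The product formula follows by telescoping.
\end{proof}

\begin{proof}[Proof of Fact \ref{f:laws}]
The numbers $H(w_n\mid w_0,\dots,w_{n-1})$, $n\geq1$, decrease from $h(f)$ to $h(\nu)$ \cite[Chapter 4]{CT}. They are all equal exactly when $\nu$ is Markov. That $h$ is affine is \cite[Theorem 8.1]{Walters}. For the last claim, draw independent walks of lengths $1,2,3,\dots$ from $\nu$ and join them by paths of length at most $N$. The number of occurrences of a given word in the $i$-th walk has variance $O(i^2)$, and the first $i$ walks have total length of order $i^2$. By Kolmogorov's strong law, almost surely all word frequencies converge to their probabilities under $\nu$.
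\end{proof}

Two constructions will be used both here and later.

\emph{A clock.} Given invertible contractions $W_{k,t}$, $t\in\Z/T$, the matrices
\begin{equation}\label{e:clock}
\sum_{t\in\Z/T}W_{k,t}\otimes[t+1][t]^\top
\end{equation}
are invertible contractions. By Fact \ref{f:normal} they define a family with Lyapunov matrices $P_k\otimes I_T$. On vectors $\xi\otimes[0]$ this family applies $W_{w_0,0},W_{w_1,1},\dots$ in turn.

\emph{Matrices for a tree.} On a two-way tree choose $\kappa_k\in\{\pm1\}$ so that neighbours have opposite signs. There are positive diagonal matrices $P_k$ on $\R^{\{\pm1\}}$ such that, for $(k,\ell)\in E$ with $k\ne\ell$,
\begin{equation}\label{e:treeP}
\ip{[y]}{J_{k\ell}[y]}^2=\begin{cases}\mu_{k\ell},&y=\kappa_k,\\ 1/\mu_{\ell k},&y=-\kappa_k.\end{cases}
\end{equation}
Indeed, the requirements for $(k,\ell)$ and $(\ell,k)$ are equivalent, so the $P_k$ can be defined successively from a root. They are admissible because $\mu_{k\ell}\mu_{\ell k}\ge1$.

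\begin{proof}[Proof of Proposition \ref{p:compare}]
(a) Let $\mathrm{KL}(x\|x')$ be the relative entropy between the laws on $\{\pm1\}$ with means $x$ and $x'$. Then $\I(m)=\sum_{k,\ell}s_{k\ell}\,\mathrm{KL}(m_{k\ell}\|\bar m_k)$, with the terms $k=\ell$ included. This is non-negative, and it is convex by joint convexity of relative entropy. Next,
\[
\Gamma(m)=\sum_{k<\ell}s_{k\ell}m_{k\ell}\ln(\mu_{k\ell}\mu_{\ell k})\le\Gamma(\mathbf 1),
\]
and $\Lambda_0(f)$ is \eqref{e:Lambda} with the maximum replaced by $\Gamma(\mathbf 1)$. Under the additional hypothesis, $\Gamma(m)=\Gamma(\mathbf 1)$ forces $m_{k\ell}=1$ whenever $k\ne\ell$ and $s_{k\ell}>0$. So $\Lambda=\Lambda_0$ exactly when $\I(\mathbf 1)\le D$. Finally, $\I(\mathbf 1)=\sum_ks_k\bigl(x_k\ln2-\phi(x_k)\bigr)$ with $x_k=1-f_{kk}/s_k$. The function $x\ln2-\phi(x)$ is positive on $]0,1[$ and zero at both ends.

(b) Let $T$ be the period, and use \eqref{e:treeP} and \eqref{e:clock}. For every $k$ let $W_{k,t}$ be the permutation matrix taking $[\kappa_{\sigma(t-1)}]$ to $[\kappa_{\sigma(t)}]$, with times read modulo $T$. Starting from $[\kappa_{\sigma(T-1)}]\otimes[0]$, step $t$ of the product $B_w$ multiplies the squared norm by $\mu_{\sigma(t)\sigma(t+1)}$. By Fact \ref{f:normal} no larger factor is possible, and $\chi(\sigma)=\Lambda_0(f)$.
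\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

For a stationary law $\nu$ put
\[
\gamma(\nu)=\inf_{n\ge1}\frac1n\EE_\nu\ln\norm{B_{(w_0,\dots,w_n)}}^2 .
\]
The first lemma bounds $\gamma(\nu)$ by means of a one-step inequality in which the $W_k$ do not appear.

\begin{lemma}\label{l:master}
Let $\nu$ have frequencies $f$ and redundancy $D$. Let $\beta\ge1$, $0<\theta<1$, $\omega_k>0$ and $c_{k\ell}\ge0$, with $c_{k\ell}>0$ whenever $f_{k\ell}>0$. Let $z\mapsto J_{k\ell}(z)$ be entire functions whose values are invertible matrices. Assume that they are bounded for $0\le\re z\le\beta$ and unitary for $\re z=0$, and that $J_{k\ell}(1)=J_{k\ell}$. Suppose that, whenever $\re z=\beta$, the maps $K_{k\ell}X=J_{k\ell}(z)XJ_{k\ell}(z)^*$ satisfy
\begin{equation}\label{e:onestep}
\sum_{k,\ell}c_{k\ell}\tr\bigl(Y_\ell\,K_{k\ell}X_k\bigr)\le\sum_k\omega_k\Bigl(\theta\tr X_k^{1/\theta}+(1-\theta)\tr Y_k^{1/(1-\theta)}\Bigr)
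\end{equation}
for all $X_k,Y_k\succeq0$. Then
\[
\beta\gamma(\nu)\le D+C,\qquad\text{where}\quad C=\sum_{k,\ell}f_{k\ell}\ln\frac{f_{k\ell}}{c_{k\ell}}+\sum_kf_k\ln\frac{\omega_k}{f_k}.
\]
For $\beta=1$ it suffices to have \eqref{e:onestep} for $K_{k\ell}X=J_{k\ell}XJ_{k\ell}^\top$ and real matrices $X_k,Y_k$.
\end{lemma}

\begin{proof}
Fix $z$ with $\re z=\beta$. Put $q=1/\theta$ and $\tilde c_{k\ell}=c_{k\ell}\omega_k^{-\theta}\omega_\ell^{\theta-1}$. For tuples $X$ of positive semidefinite matrices let
\[
\norm X_q^q=\sum_k\tr X_k^q,\qquad(\mathcal JX)_\ell=\sum_k\tilde c_{k\ell}K_{k\ell}X_k,\qquad(\mathcal WX)_k=W_kX_kW_k^\top.
\]
Rescaling $X_k$ and $Y_k$ in \eqref{e:onestep} gives
\[
\sum_\ell\tr\bigl(Y_\ell(\mathcal JX)_\ell\bigr)\le\theta\norm X_q^q+(1-\theta)\sum_\ell\tr Y_\ell^{1/(1-\theta)}.
\]
The choice $Y_\ell=(\mathcal JX)_\ell^{q-1}$ yields $\norm{\mathcal JX}_q\le\norm X_q$. Also $\norm{\mathcal WX}_q\le\norm X_q$, because multiplication by a contraction does not increase singular values.

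Let $B_w(z)$ be the product \eqref{e:B} formed with the $J_{k\ell}(z)$. Let $\tilde c(w)=\prod_{t<n}\tilde c_{w_tw_{t+1}}$ and $Z=(\mathcal J\mathcal W)^n(I,\dots,I)$. By H\"older's inequality,
\[
\sum_{w\in\P^{n+1}}\tilde c(w)\norm{B_w(z)}_F^2=\sum_k\tr Z_k\le(Nd)^{1-\theta}\norm Z_q\le Nd .
\]
Put $U(z)=\EE_\nu\ln\norm{B_w(z)}^2$. Jensen's inequality, applied to $\tilde c(w)\norm{B_w(z)}^2/\nu(w)$, gives
\[
U(z)\le\ln(Nd)-H(w_0,\dots,w_n)-n\sum_{k,\ell}f_{k\ell}\ln\tilde c_{k\ell}=n(D_n+C),
\]
with $D_n$ as in \eqref{e:Dn}. If $\beta=1$, we need this only at $z=1$.

In general, $U$ is continuous, subharmonic and bounded above on the strip $0\le\re z\le\beta$, and $U\le0$ for $\re z=0$. Apply the Phragm\'en--Lindel\"of maximum principle to $U(z)-n(D_n+C)\re z/\beta$. It gives $\beta U(1)\le n(D_n+C)$. Hence $\beta\gamma(\nu)\le D_n+C$ for every $n$, and $D_n\to D$.
\end{proof}

The second lemma treats a switch together with its reverse. For $x,y$ in a real Euclidean space define $\xi^\pm(x,y)=\frac12\bigl(\norm{x+y}\pm\norm{x-y}\bigr)$. These are symmetric in $x$ and $y$, and
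\begin{equation}\label{e:xi}
\xi^+\xi^-=\ip xy,\qquad(\xi^+)^2+(\xi^-)^2=\norm x^2+\norm y^2 .
\end{equation}

\begin{lemma}\label{l:pair}
If $K$ is invertible and $\norm K,\norm{K^{-1}}\le e^a$, then for all $x,y,x',y'$,
\[
\ip{y'}{Kx}+\ip y{K^{-1}x'}\le e^{a}\xi^+(x,y)\xi^+(x',y')+e^{-a}\xi^-(x,y)\xi^-(x',y').
\]
\end{lemma}

\begin{proof}
Let $K_\pm=\frac12\bigl(K\pm(K^{-1})^\top\bigr)$. The singular value decomposition of $K$ shows that $\norm{K_+}\le\cosh a$ and $\norm{K_-}\le\sinh a$. Write $x=u+v$, $y=u-v$, $x'=u'+v'$ and $y'=u'-v'$. The left-hand side equals
\[
2\ip{u'}{K_+u}-2\ip{v'}{K_+v}+2\ip{u'}{K_-v}-2\ip{v'}{K_-u}.
\]
It is therefore at most
\[
2\cosh a\,\bigl(\norm u\norm{u'}+\norm v\norm{v'}\bigr)+2\sinh a\,\bigl(\norm v\norm{u'}+\norm u\norm{v'}\bigr).
\]
This is the right-hand side, since $\xi^\pm(x,y)=\norm u\pm\norm v$ and $\xi^\pm(x',y')=\norm{u'}\pm\norm{v'}$.
\end{proof}

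\begin{proof}[Proof of Theorem \ref{t:main}]
Choose times $t_i$ that realize the upper limit in $\chi(\sigma)$ and define a limit law $\nu$. Fix $n$. Cut $\sigma(0),\dots,\sigma(t_i)$ into walks of length $n$, use submultiplicativity, and average over the $n$ possible offsets. With Fact \ref{f:normal} this gives $\chi(\sigma)\le\Delta(f)+\frac1n\EE_\nu\ln\norm{B_w}^2$. Hence
\[
\chi(\sigma)\le\Delta(f)+\gamma(\nu),
\]
and it remains to bound $\gamma(\nu)$.

In (a) and (b) we take $\theta=\frac12$ and regard the Hermitian matrices as a real Euclidean space with $\ip XY=\tr XY$. We write $\xi_k^\pm=\xi^\pm(X_k,Y_k)$. By \eqref{e:xi}, the right-hand side of \eqref{e:onestep} is then $\frac12\sum_k\omega_k\bigl((\xi_k^+)^2+(\xi_k^-)^2\bigr)$.

\medskip
(a) \textsf{Step 1: the analytic family.} Fix $\beta\ge1$. Take polar decompositions $J_{k\ell}=O_{k\ell}S_{k\ell}$ and set $J_{k\ell}(z)=O_{k\ell}S_{k\ell}^z$. Since $J_{\ell k}=J_{k\ell}^{-1}$, we have $O_{\ell k}=O_{k\ell}^\top$ and $S_{\ell k}=O_{k\ell}S_{k\ell}^{-1}O_{k\ell}^\top$. Thus $J_{\ell k}(z)=J_{k\ell}(z)^{-1}$. For $\re z=\beta$ it follows that $K_{kk}$ is the identity, that $K_{\ell k}=K_{k\ell}^{-1}$, and that $\norm{K_{k\ell}}\le\mu_{k\ell}^\beta$ on $E$. When $k\ne\ell$ and $s_{k\ell}>0$, put
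\[
a_{k\ell}=\tfrac\beta2\ln(\mu_{k\ell}\mu_{\ell k}),\qquad\hat K_{k\ell}=(\mu_{\ell k}/\mu_{k\ell})^{\beta/2}K_{k\ell}.
\]
Then $\hat K_{\ell k}=\hat K_{k\ell}^{-1}$, and both have norm at most $e^{a_{k\ell}}$.

\textsf{Step 2: the weights.} For $\eta\ge0$ and $\alpha\in\R^N$ let
\[
F_\eta(\alpha)=\sum_{k\ne\ell}s_{k\ell}\ln\cosh\psi_{k\ell}-\sum_k(s_k+\eta)\ln\cosh\alpha_k,\qquad\psi_{k\ell}=a_{k\ell}+\frac{\alpha_k+\alpha_\ell}2 .
\]
Fix $\eta>0$. From $\abs x-\ln2\le\ln\cosh x\le\abs x$ we get $F_\eta(\alpha)\le\text{const}-\eta\sum_k\abs{\alpha_k}$, so $F_\eta$ has a maximizer $\alpha$. Define a discount by $m_{k\ell}=\tanh\psi_{k\ell}$ if $k\neq\ell$ and $s_{k\ell}>0$, and by $m_{k\ell}=0$ otherwise. The vanishing of the gradient of $F_\eta$ reads
\begin{equation}\label{e:stat}
\sum_{\ell\ne k}s_{k\ell}m_{k\ell}=(s_k+\eta)\tanh\alpha_k .
\end{equation}
Put $c_{kk}=(s_{kk}+\eta)\cosh\alpha_k$, and for $k\ne\ell$ put
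\[
p_{k\ell}=s_{k\ell}\frac{\sqrt{\cosh\alpha_k\cosh\alpha_\ell}}{\cosh\psi_{k\ell}},\qquad
c_{k\ell}=p_{k\ell}(\mu_{\ell k}/\mu_{k\ell})^{\beta/2}+r_{k\ell}\mu_{k\ell}^{-\beta}.
\]
Finally, let $\omega_k=f_k+\eta$.

\textsf{Step 3: verification of \eqref{e:onestep}.} Define $\zeta_k^\pm$ by $\xi_k^\pm=\zeta_k^\pm e^{\pm\alpha_k/2}/\sqrt{\cosh\alpha_k}$. Apply Lemma \ref{l:pair} to each unordered pair $\{k,\ell\}$, and use \eqref{e:xi} and the identity $e^{\pm x}/\cosh x=1\pm\tanh x$. This gives
\begin{align*}
\sum_kc_{kk}\ip{Y_k}{X_k}+\sum_{k\ne\ell}p_{k\ell}\ip{Y_\ell}{\hat K_{k\ell}X_k}
&\le\sum_k(s_{kk}+\eta)\zeta_k^+\zeta_k^-+\frac12\sum_{k\ne\ell}\sum_\pm s_{k\ell}(1\pm m_{k\ell})\zeta_k^\pm\zeta_\ell^\pm\\
&\le\frac12\sum_k\sum_\pm\Bigl(s_k+\eta\pm\sum_{\ell\ne k}s_{k\ell}m_{k\ell}\Bigr)(\zeta_k^\pm)^2\\
&=\frac12\sum_k(s_k+\eta)\bigl((\xi_k^+)^2+(\xi_k^-)^2\bigr).
\end{align*}
The second line uses $2xy\le x^2+y^2$, and the third uses \eqref{e:stat}. The $k$-th row and the $k$-th column of $r$ both sum to $f_k-s_k$, so
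\[
\sum_{k\ne\ell}r_{k\ell}\mu_{k\ell}^{-\beta}\ip{Y_\ell}{K_{k\ell}X_k}\le\frac12\sum_k(f_k-s_k)\bigl(\norm{X_k}_F^2+\norm{Y_k}_F^2\bigr).
\]
The sum of the two estimates is \eqref{e:onestep}.

\textsf{Step 4: the constant $C$.} For $k\ne\ell$ apply the log-sum inequality to $f_{k\ell}=s_{k\ell}+r_{k\ell}$ and the two terms of $c_{k\ell}$. The terms $s_{k\ell}\ln(\mu_{k\ell}/\mu_{\ell k})$ cancel in pairs. For the loops, $f_{kk}\ln(f_{kk}/c_{kk})\le-s_{kk}\ln\cosh\alpha_k$. Therefore
\[
\sum_{k,\ell}f_{k\ell}\ln\frac{f_{k\ell}}{c_{k\ell}}\le F_0(\alpha)+\beta\sum_{k\ne\ell}r_{k\ell}\ln\mu_{k\ell}.
\]
The functions $\phi$ and $\ln\cosh$ are convex conjugates. Hence $\ln\cosh\psi_{k\ell}=m_{k\ell}\psi_{k\ell}-\phi(m_{k\ell})$, and
\[
F_0(\alpha)=\beta\Gamma(m)-\sum_{k\ne\ell}s_{k\ell}\phi(m_{k\ell})+\sum_ks_k(\bar m_k\alpha_k-\ln\cosh\alpha_k)\le\beta\Gamma(m)-\I(m).
\]
Bound the last expression by its maximum over all discounts, apply Lemma \ref{l:master}, and let $\eta\to0$. With $x=1/\beta$ we obtain
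\[
\gamma(\nu)\le\sum_{k\ne\ell}r_{k\ell}\ln\mu_{k\ell}+\max_m\bigl\{\Gamma(m)+x(D-\I(m))\bigr\}.
\]
This holds for $0<x\le1$, and by continuity for $x=0$. The expression in braces is continuous, concave in $m$ and affine in $x$, and both variables range over compact convex sets. By the minimax theorem, the minimum over $x$ of the last term is $\max_m\{\Gamma(m)-(\I(m)-D)^+\}$. This proves (a).

\medskip
(b) A linear change of coordinates affects neither $\chi(\sigma)$ nor the choice of $\nu$, so assume $P_1=I$. Then $\mu^{-1}I\preceq P_k\preceq\mu I$. Take $J_{k\ell}(z)=P_\ell^{z/2}P_k^{-z/2}$ and $c_{k\ell}=f_{k\ell}$.

For $\re z=\beta$ we have $K_{k\ell}=\mathcal Q_\ell\mathcal Q_k^{-1}$, where $\mathcal Q_kX=P_k^{z/2}X(P_k^{z/2})^*$. The operator $T_k=\mathcal Q_k\mathcal Q_k^\top$ and its inverse have norm at most $e^a$, where $a=2\beta\ln\mu$. Moreover,
\[
2\ip{Y_\ell}{K_{k\ell}X_k}=2\ip{\mathcal Q_\ell^\top Y_\ell}{\mathcal Q_k^{-1}X_k}\le\ip{Y_\ell}{T_\ell Y_\ell}+\ip{X_k}{T_k^{-1}X_k}.
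\]
Use this for $k\ne\ell$, and put $u_k=f_k-f_{kk}$. Lemma \ref{l:pair}, with $K=T_k$, $x=y'=Y_k$ and $y=x'=X_k$, gives
\[
\sum_{k,\ell}f_{k\ell}\ip{Y_\ell}{K_{k\ell}X_k}\le\frac12\sum_k\Bigl(u_ke^a(\xi_k^+)^2+2f_{kk}\xi_k^+\xi_k^-+u_ke^{-a}(\xi_k^-)^2\Bigr).
\]
So \eqref{e:onestep} holds when $\omega_k$ is the largest eigenvalue of the $k$-th quadratic form,
\[
\omega_k=u_k\cosh a+\sqrt{u_k^2\sinh^2a+f_{kk}^2}.
\]
(If $f_k=0$, take $\omega_k=1$.) As a function of $a\geq0$, $\ln(\omega_k/f_k)$ vanishes at $0$ and has derivative
\[
\frac{u_k\sinh a}{\sqrt{u_k^2\sinh^2a+f_{kk}^2}}\le\frac{u_k}{f_{kk}}\sinh a .
\]
Thus $C\le\tau(\cosh a-1)$, and Lemma \ref{l:master} proves (b).

\medskip
(c) Fix $\theta\in\,]0,1[$ and let $Q_{k\ell}(X,Y)=\tr(Y_\ell^{1-\theta}J_{k\ell}X_k^\theta J_{k\ell}^\top)$. Lieb's theorem \cite{Lieb} states that such a function is jointly concave on pairs of positive semidefinite matrices. Being homogeneous of degree one, $Q_{k\ell}$ is superadditive.

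Let $(X^\circ,Y^\circ)$ attain the maximum in \eqref{e:Omega}, and put $Q^\circ_{k\ell}=Q_{k\ell}(X^\circ,Y^\circ)$. These numbers are positive when $f_{k\ell}>0$. Consider
\[
\sum_{k,\ell}f_{k\ell}\ln Q_{k\ell}(X,Y)-\sum_kf_k\bigl(\theta\tr X_k+(1-\theta)\tr Y_k\bigr).
\]
Multiplying an $X_k$ of trace $1$ by $x>0$ adds $\theta f_k(\ln x-x+1)\le0$ to this function, and similarly for $Y_k$. Hence $(X^\circ,Y^\circ)$ maximizes it over all positive semidefinite tuples. Comparing with $(X^\circ+xX,Y^\circ+xY)$ and using superadditivity, we get
\[
\sum_{k,\ell}f_{k\ell}\ln\Bigl(1+x\,\frac{Q_{k\ell}(X,Y)}{Q^\circ_{k\ell}}\Bigr)\le x\sum_kf_k\bigl(\theta\tr X_k+(1-\theta)\tr Y_k\bigr).
\]
Divide by $x$ and let $x\to0$. Then replace $X_k$ by $X_k^{1/\theta}$ and $Y_k$ by $Y_k^{1/(1-\theta)}$. The result is \eqref{e:onestep} with $c_{k\ell}=f_{k\ell}/Q^\circ_{k\ell}$ and $\omega_k=f_k$, where again we take $\omega_k=1$ if $f_k=0$. Lemma \ref{l:master} with $\beta=1$ gives $\gamma(\nu)\le D+\sum f_{k\ell}\ln Q^\circ_{k\ell}$. Taking the infimum over $\theta$ proves (c).
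\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}

We first build matrices that amplify an average initial state over $n$ steps, and then make them do so repeatedly. On $\R^d\otimes\R^M$ we use the Lyapunov matrices $P_k\otimes I$, so that $B_w$ is formed with $J_{k\ell}\otimes I$. Given contractions $W_k$ on this space and a non-zero subspace $\K$ with orthogonal projection $\Pi$, define the \emph{gain}
\[
b(w)=\frac{\norm{\Pi B_w\Pi}_F^2}{\dim\K}.
\]

\begin{lemma}\label{l:repeat}
Suppose that $b(w)>0$ for all walks of length $n$, and let $\nu$ be a stationary law with frequencies $f$. There is a family with Lyapunov matrices $P_k\otimes I$ such that every signal having $\nu$ as a limit law satisfies
\[
\chi(\sigma)\ge\Delta(f)+\frac{\EE_\nu\ln b(w_0,\dots,w_n)-2}{n}.
\]
\end{lemma}

\begin{proof}
\textsf{Step 1: random rotations.} Let $M_0=\dim\K$, and let $\xi$ be uniform on the unit sphere of $\K$. Every non-zero operator $Z$ on $\K$ satisfies
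\begin{equation}\label{e:sphere}
\EE\ln\norm{Z\xi}^2\ge\ln\bigl(\norm Z_F^2/M_0\bigr)-\tfrac32 .
\end{equation}
Indeed, the singular value decomposition and concavity of the logarithm give $\EE\ln\norm{Z\xi}^2\ge\ln\norm Z_F^2+\EE\ln\xi_1^2$. Write $\xi=g/\norm g$ with $g$ standard Gaussian. Then $\EE\ln\xi_1^2\ge\EE\ln g_1^2-\ln M_0$ by Jensen's inequality, and $\EE\ln g_1^2=-1.27\ldots$

Choose an integer $R\ge2(\ln M_0+3)$ and put $T=Rn$. Let $O_0,\dots,O_R$ be independent Haar-distributed orthogonal maps of $\K$, extended by zero on $\K^\perp$. Let $e\in\K$ be a unit vector. For a walk $w$ of length $T$, with consecutive pieces $w^1,\dots,w^R$ of length $n$, set
\[
a(w)=\ip e{O_RB_{w^R}O_{R-1}\cdots O_1B_{w^1}O_0e}.
\]
After each $O_j$ the direction of the vector is uniform in $\K$. Applying \eqref{e:sphere} to each $\Pi B_{w^j}\Pi$ and finally to $ee^\top$, we get
\[
\EE\ln a(w)^2\ge\sum_{j=1}^R\bigl(\ln b(w^j)-\tfrac32\bigr)-\ln M_0-\tfrac32 .
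\]
In particular, almost surely $a(w)\ne0$ for all $w$. Now average over $w$ with the stationary law $\nu$. Since $\frac32+\ln4<3$, we can fix the $O_j$ so that all $a(w)$ are non-zero and
\begin{equation}\label{e:fixed}
\EE_\nu\ln\bigl(a(w)^2/4\bigr)\ge R\,(\EE_\nu\ln b-2).
\end{equation}

\textsf{Step 2: an invariant cone.} Let $e'=O_R^\top e$. For $0\le t<T$ define contractions by $W_{k,0}=W_kO_0e(e')^\top$, by $W_{k,jn}=W_kO_j$ for $1\le j<R$, and by $W_{k,t}=W_k$ otherwise. Let $Z(w)$ be the product \eqref{e:B} along a walk of length $T$, with $W_{w_t,t}$ used at step $t$. Then $Z(w)\xi=\ip{e'}\xi\,v(w)$ for a vector $v(w)$ with $\ip{e'}{v(w)}=a(w)$.

For small $\delta>0$, all the finitely many vectors $v(w)$ lie in the interior of the cone
\[
\mathcal C=\{\xi:\abs{\ip{e'}\xi}\ge\delta\norm\xi\}.
\]
The unit vectors of $\mathcal C$ form a compact set. Hence, after any sufficiently small perturbation of the $W_{k,t}$, we still have
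\begin{equation}\label{e:cone}
Z(w)\,\mathcal C\subset\mathcal C,\qquad\abs{\ip{e'}{Z(w)\xi}}\ge\tfrac12\abs{a(w)}\,\abs{\ip{e'}\xi}\quad\text{for all }w\text{ and all }\xi\in\mathcal C .
\end{equation}
Invertible contractions are dense among contractions, so we choose such a perturbation with all $W_{k,t}$ invertible contractions. The required family is given by \eqref{e:clock}.

\textsf{Step 3: growth along a signal.} Let $B(t)$ be the product \eqref{e:B} for this family along $\sigma(0),\dots,\sigma(t)$. Fix an offset $t_0\in\{0,\dots,T-1\}$, start from $e'\otimes[0]$ at time $t_0$, and iterate \eqref{e:cone}. All factors are invertible, so the incomplete periods at the two ends cost a bounded amount. Thus
\[
\ln\norm{B(t)}^2\ge\sum_{u<t,\ u\equiv t_0\ (\mathrm{mod}\ T)}\ln\frac{a(\sigma(u),\dots,\sigma(u+T))^2}{4}-O(1).
\]
Average over $t_0$, divide by $t$, and let $t\to\infty$ along times that define $\nu$. The claim follows from \eqref{e:fixed} and Fact \ref{f:normal}.
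\end{proof}

From now on $G$ and $f$ are as in Theorem \ref{t:sharp}. A \emph{coding} of $P$ consists of two orthonormal bases $(e_{ki})_i$ and $(e'_{kj})_j$ of $\R^d$ for each $k$, together with random variables $(\rk,\rl,\ri,\rj)$. We require that $(\rk,\rl)$ has law $f$, and that $g_{\rk\rl\ri\rj}>0$ almost surely, where $g_{k\ell ij}=\ip{e'_{\ell j}}{J_{k\ell}e_{ki}}^2$. The \emph{rates} of the coding are
\begin{align*}
\Rin&=\EE\ln g_{\rk\rl\ri\rj}+H(\ri,\rj\mid\rk,\rl)-H(\ri\mid\rk),\\
\Rout&=\EE\ln g_{\rk\rl\ri\rj}+H(\ri,\rj\mid\rk,\rl)-H(\rj\mid\rl).
\end{align*}

\begin{lemma}\label{l:tape}
Fix a coding of $P$, a number $\epsilon>0$, and an orthogonal $d\times d$ matrix $W'$. Let $B'_w$ be the product \eqref{e:B} with every $W_k$ equal to $W'$. For all large $n$ there are orthogonal matrices $W_k$ on some $\R^d\otimes\R^M$, and a subspace $\K$, whose gain on walks of length $n$ satisfies
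\[
\EE_{\nu_f}\ln b\ge n\bigl(\min\{\Rin,\Rout\}-\epsilon\bigr),\qquad b(w)\ge\frac{\norm{B'_w}^2}{2d}\quad\text{for all }w .
\]
\end{lemma}

\begin{proof}
\textsf{Step 1: tapes.} Let $\eta>0$, and let $\rho_{k\ell}(w)$ count the transitions from $k$ to $\ell$ in $w$. Call $w$ \emph{typical} if $\abs{\rho_{k\ell}(w)-nf_{k\ell}}\le\eta n$ for all $k,\ell$. The chain $\nu_f$ is irreducible, so the probability of being typical tends to $1$. Below, $o(1)$ denotes errors that vanish, uniformly in typical $w$, when first $n\to\infty$ and then $\eta\to0$.

Give subsystem $k$ a tape of $L_k=\lceil n(f_k+N\eta)\rceil$ symbols from $\{1,\dots,d\}$. Let $\T$ be the set of possible contents of the $N$ tapes. On $\R^d\otimes\R^\T$ define
\[
W_k\bigl(e'_{kj}\otimes[\mathbf t]\bigr)=e_{ki}\otimes[\mathbf t'],
\]
where $i$ is the first symbol of tape $k$ in $\mathbf t$, and $\mathbf t'$ is obtained by deleting that symbol and appending $j$ to the same tape. This is a bijection between orthonormal bases, so $W_k$ is orthogonal. Along a typical walk no appended symbol is read, and at most $2N\eta n+1$ original symbols of each tape remain unread.

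Let $\T_{\mathrm{in}}$ consist of the contents in which, for all $k$ and $i$, the number of symbols $i$ on tape $k$ is within $4N\eta n$ of $n\Pr(\rk=k,\ri=i)$. Define $\T_{\mathrm{out}}$ in the same way from the law of $(\rl,\rj)$. Put $\K=\R^d\otimes\R^{\T_{\mathrm{in}}\cup\T_{\mathrm{out}}}$. The entropy bound for multinomial coefficients gives
\begin{equation}\label{e:dim}
\tfrac1n\ln\dim\K\le\max\{H(\ri\mid\rk),H(\rj\mid\rl)\}+o(1).
\end{equation}

\textsf{Step 2: counting matrix entries.} Fix a typical $w$. Obtain integers $n_{k\ell ij}$ by rounding $\rho_{k\ell}(w)\Pr(\ri=i,\rj=j\mid\rk=k,\rl=\ell)$ up or down, in such a way that $\sum_{i,j}n_{k\ell ij}=\rho_{k\ell}(w)$. Consider the sequences $(i_t,j_t)_{0\le t<n}$ for which $(w_t,w_{t+1},i_t,j_t)$ takes each value $(k,\ell,i,j)$ exactly $n_{k\ell ij}$ times. By Stirling's formula their number is $\exp\bigl(n(H(\ri,\rj\mid\rk,\rl)+o(1))\bigr)$.

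Associate two contents with such a sequence. In $\mathbf t$, tape $k$ lists in order the $i_t$ with $w_t=k$, and is then filled up with $1$'s. In $\mathbf t'$, tape $k$ holds those filling $1$'s, followed by the $j_{t-1}$ with $w_t=k$ and $0\le t<n$; here $j_{-1}=1$. All symbol counts are within $3N\eta n+Nd+2$ of their targets. So $\mathbf t\in\T_{\mathrm{in}}$ and $\mathbf t'\in\T_{\mathrm{out}}$ for large $n$.

Apply $B_w$ to $e'_{w_01}\otimes[\mathbf t]$. At step $t$ the first tensor factor becomes $J_{w_tw_{t+1}}e_{w_ti_t}$. Expand it in the basis $(e'_{w_{t+1}j})_j$. The next step records the index $j$ on a tape, so different terms never recombine. Hence
\[
\bigl\langle e'_{w_nj_{n-1}}\otimes[\mathbf t'],\,B_w(e'_{w_01}\otimes[\mathbf t])\bigr\rangle^2=\prod_{t<n}g_{w_tw_{t+1}i_tj_t}=\exp\bigl(n(\EE\ln g_{\rk\rl\ri\rj}+o(1))\bigr).
\]
Distinct sequences give distinct entries of $\Pi B_w\Pi$ with respect to two fixed orthonormal bases of $\K$. Summing their squares and using \eqref{e:dim}, we find
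\[
\tfrac1n\ln b(w)\ge\min\{\Rin,\Rout\}-o(1).
\]
Fix $\eta$ so small that the error is below $\epsilon/2$ for all large $n$.

\textsf{Step 3: the other walks.} Write $\dim\K=dM'$. Add a direct summand $\R^d\otimes\R^{M'}$ on which every $W_k$ acts as $W'\otimes I$, and include all of it in $\K$. The new gain is the mean of the old gain and $\norm{B'_w}_F^2/d$. This gives the second assertion. Since the $J_{k\ell}$ are invertible, it also shows that $\frac1n\ln b(w)$ is bounded below, uniformly in $w$ and $n$. The probability of the walks that are not typical tends to $0$, so the first assertion follows from Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
(a) Write $\Omega=\Omega(P,f)$. Let $\mathcal R$ be the set of pairs $(\Rin,\Rout)$ arising from codings of the tuples $P\otimes I_M$, $M\ge1$.

\textsf{Step 1: $\mathcal R$ is convex.} Given codings of $P\otimes I_M$ and $P\otimes I_{M'}$, join their bases in the direct sum, and let a coin independent of $(\rk,\rl)$ select the coding. The outcome of the coin is determined by $\ri$, and also by $\rj$. Its entropy is therefore added to each of the three conditional entropies, and it cancels in both rates. The new pair of rates is the corresponding convex combination of the old pairs.

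\textsf{Step 2: codings from \eqref{e:Omega}.} Fix $\theta\in\,]0,1[$, and let $X^\circ,Y^\circ,Q^\circ$ be as in the proof of Theorem \ref{t:main}(c). Take orthonormal eigenbases, with $X_k^\circ e_{ki}=p_{ki}e_{ki}$ and $Y_\ell^\circ e'_{\ell j}=q_{\ell j}e'_{\ell j}$, and set
\[
\Pr(\ri=i,\rj=j\mid\rk=k,\rl=\ell)=p_{ki}^\theta\,q_{\ell j}^{1-\theta}\,g_{k\ell ij}/Q^\circ_{k\ell}.
\]
These numbers sum to $1$ over $i,j$, so they define a coding. Gibbs' inequality gives $\EE\ln p_{\rk\ri}\le-H(\ri\mid\rk)$ and $\EE\ln q_{\rl\rj}\le-H(\rj\mid\rl)$. Hence
\begin{align*}
\Omega\le\sum_{k,\ell}f_{k\ell}\ln Q^\circ_{k\ell}
&=\EE\ln g_{\rk\rl\ri\rj}+H(\ri,\rj\mid\rk,\rl)+\theta\,\EE\ln p_{\rk\ri}+(1-\theta)\EE\ln q_{\rl\rj}\\
&\le\theta\Rin+(1-\theta)\Rout .
\end{align*}
These codings satisfy $\abs{\Rin-\Rout}\le\ln d$. It follows that $\sup_{\mathcal R}\bigl(\theta\Rin+(1-\theta)\Rout\bigr)\ge\Omega$ for every $\theta\in[0,1]$, the end points included.

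\textsf{Step 3: conclusion.} Suppose that $\mathcal R$ missed the open quadrant where both rates exceed $\Omega-\epsilon/3$. A separating line would give $\theta\in[0,1]$ with $\theta\Rin+(1-\theta)\Rout\le\Omega-\epsilon/3$ on $\mathcal R$, contrary to Step 2. So some coding of some $P\otimes I_M$ has both rates above $\Omega-\epsilon/3$.

Apply Lemma \ref{l:tape} to this coding, with tolerance $\epsilon/3$, with $W'=I$, and with a large $n\geq6/\epsilon$. Then apply Lemma \ref{l:repeat} with $\nu=\nu_f$. By Fact \ref{f:laws}, the set $\Sig(f,0)$ is non-empty and each of its members has limit law $\nu_f$. This proves the lower bound. Since $P\otimes I$ is admissible, the formula for $\chi^*(f,0)$ follows from this bound and Theorem \ref{t:main}(c).

\medskip
(b) The function $\Lambda(f,\cdot)$ is non-decreasing, so Theorem \ref{t:main}(a) gives $\chi^*(f,D)\le\Lambda(f,D)$. Each edge of a tree is a cut, so $f_{k\ell}=f_{\ell k}$. Thus $s=f$ and $r=0$. Let $m$ attain the maximum in \eqref{e:Lambda}, and let $P$ be given by \eqref{e:treeP}.

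\textsf{Step 1: a coding.} Use the standard basis of $\R^{\{\pm1\}}$ throughout. Let $\ri=\rj=\mathsf y$, where
\begin{equation}\label{e:joint}
\Pr(\rk=k,\rl=\ell,\mathsf y=y)=\tfrac12f_{k\ell}\,(1+y\kappa_km_{k\ell}).
\end{equation}
By \eqref{e:treeP} and the symmetry of $f$ and $m$,
\[
\EE\ln g_{\rk\rl\ri\rj}=\sum_{k\ne\ell}f_{k\ell}\Bigl(\frac{1+m_{k\ell}}2\ln\mu_{k\ell}-\frac{1-m_{k\ell}}2\ln\mu_{\ell k}\Bigr)=\Gamma(m).
\]
Neighbours have opposite signs and $m_{kk}=0$, so
\begin{equation}\label{e:means}
\EE(\mathsf y\mid\rk=k)=\kappa_k\bar m_k,\qquad\EE(\mathsf y\mid\rl=\ell)=-\kappa_\ell\bar m_\ell .
\end{equation}
A random sign with mean $x$ has entropy $\ln2-\phi(x)$, and $\phi$ is even. Therefore
\[
H(\mathsf y\mid\rk)=H(\mathsf y\mid\rl)=H(\mathsf y\mid\rk,\rl)+\I(m),
\]
and both rates equal $\Gamma(m)-\I(m)$.

\textsf{Step 2: a law with redundancy $\I(m)$.} By \eqref{e:means}, the pairs $(\rk,\mathsf y)$ and $(\rl,-\mathsf y)$ have the same law. So there is a stationary Markov chain $(w_t,y_t)$ in which $y_{t+1}=-y_t$ and $(w_t,w_{t+1},y_t)$ has law \eqref{e:joint}. Let $\nu'$ be the law of $(w_t)$. Its frequencies are $f$. The whole sequence $(y_t)$ is determined by $y_0$, so
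\[
h(\nu')=H(\rl\mid\rk,\mathsf y)=H(\rl\mid\rk)+H(\mathsf y\mid\rk,\rl)-H(\mathsf y\mid\rk)=h(f)-\I(m).
\]
Let $W'$ exchange the two basis vectors. When $B'_w$ is applied to $[-y_0]$, the factor $J_{w_tw_{t+1}}$ acts on a multiple of $[y_t]$. Hence $\EE_{\nu'}\ln\norm{B'_w}^2\ge n\Gamma(m)$ on walks of length $n$.

\textsf{Step 3: mixing the two laws.} Put $\varrho=1$ if $\I(m)\le D$, and $\varrho=D/\I(m)$ otherwise. The law $\nu=(1-\varrho)\nu_f+\varrho\nu'$ has frequencies $f$. By Fact \ref{f:laws} its redundancy is $\varrho\,\I(m)\le D$, and it is the only limit law of some $\sigma\in\Sig(f,D)$. Given $\epsilon>0$, Lemma \ref{l:tape} yields, for all large $n$,
\begin{align*}
\frac1n\EE_\nu\ln b&\ge(1-\varrho)\bigl(\Gamma(m)-\I(m)\bigr)+\varrho\,\Gamma(m)-\epsilon-\frac{\ln4}n\\
&=\Gamma(m)-\bigl(\I(m)-D\bigr)^+-\epsilon-\frac{\ln4}n .
\end{align*}
For large $n$, Lemma \ref{l:repeat} therefore provides a compatible family with $\chi(\sigma)\ge\Lambda(f,D)-2\epsilon$. Since $\epsilon$ is arbitrary, $\chi^*(f,D)=\Lambda(f,D)$.
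\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CFH} Y.-L. Cao, D.-J. Feng, and W. Huang. The thermodynamic formalism for sub-additive potentials. \emph{Discrete Contin. Dyn. Syst.}, 20, 2008.
\bibitem{CL} D. Chatterjee and D. Liberzon. On stability of randomly switched nonlinear systems. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{CFM} O. L. V. Costa, M. D. Fragoso, and R. P. Marques. \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem{DJ} M. Della Rossa and R. M. Jungers. Almost sure stability of stochastic switched systems: graph lifts-based approach. arXiv:2208.12022.
\bibitem{DT} M. Della Rossa and A. Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. arXiv:2405.03560.
\bibitem{GLSS} A. Garg, Y. T. Lee, Z. Song, and N. Srivastava. A matrix expander Chernoff bound. In \emph{Proc. STOC}, 2018.
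\bibitem{HM} J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In \emph{Proc. IEEE CDC}, 1999.
\bibitem{KBC} A. Kundu, N. Balachandran, and D. Chatterjee. Deterministic and probabilistic algorithms for stabilizing discrete-time switched linear systems. arXiv:1405.1857.
\bibitem{KC14} A. Kundu and D. Chatterjee. Stabilizing discrete-time switched linear systems. In \emph{Proc. HSCC}, 2014. arXiv:1310.3595.
\bibitem{KC15} A. Kundu and D. Chatterjee. Stabilizing switching signals for switched linear systems. arXiv:1303.1292.
\bibitem{KC17} A. Kundu and D. Chatterjee. Stabilizing switching signals: a transition from point-wise to asymptotic conditions. arXiv:1703.05483.
\bibitem{LS} M. Lemm and D. Sutter. Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities. arXiv:2001.09115.
\bibitem{Liberzon} D. Liberzon. \emph{Switching in Systems and Control}. Birkh\"auser, 2003.
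\bibitem{Lieb} E. H. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 11, 1973.
\bibitem{NK} A. Nayak and A. Kundu. Stabilizing switching signals for discrete-time switched linear systems: a unifying framework. In \emph{Proc. 5th Indian Control Conference}, pages 490--494, 2019.
\bibitem{Newman} C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. \emph{Comm. Math. Phys.}, 103, 1986.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.}, 37, 2009.
\bibitem{PJ} V. Yu. Protasov and R. M. Jungers. Convex optimization methods for computing the Lyapunov exponent of matrices. arXiv:1201.3218.
\bibitem{SBT} D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. \emph{Comm. Math. Phys.}, 352, 2017.
\bibitem{SFR} D. Sutter, O. Fawzi, and R. Renner. Bounds on Lyapunov exponents via entropy accumulation. arXiv:1905.03270.
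\bibitem{Walters} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Wu} B. Wu, M. Cubuktepe, F. Djeumou, Z. Xu, and U. Topcu. Policy synthesis for switched linear systems with Markov decision process switching. arXiv:2001.00835.
\bibitem{Zhao} X. Zhao, L. Zhang, P. Shi, and M. Liu. Stability and stabilization of switched linear systems with mode-dependent average dwell time. \emph{IEEE Trans. Automat. Control}, 57, 2012.
\end{thebibliography}

\end{document}
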